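\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{bm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\hx}{\hat{\bm{x}}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sP}{\mathcal{P}}

\allowdisplaybreaks

\title{A Short Proof of the Regret Bound for Online Residential Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In residential demand response (DR), an aggregator recruits customers without knowing how likely they are to opt out. Chen, Nie and Li modelled this task as a contextual multi-armed bandit. Using the eluder and Kolmogorov dimensions of the reward class, they proved that Thompson sampling has Bayesian regret $O(\sqrt{T}\log T)$. This paper gives a short, self-contained proof of their theorem. The regret is controlled by one likelihood ratio per customer. The ratio has mean one at every fixed parameter, and a one-variable calculus inequality compares its maximum with its average. No confidence sets, complexity dimensions, covering arguments or mutual information are needed. The resulting bound is explicit, implies the original one, and has no exponential dependence on the parameter range.
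\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{H}{ouseholds} can help to balance a power system by lowering their consumption on request. In an incentive-based demand response (DR) program, an aggregator spends a limited budget on recruiting such households. A recruited customer may still opt out, with a probability that depends on personal preferences and on conditions such as temperature and price. The aggregator learns this dependence only from the customers it selects, so each selection affects both the present load reduction and the quality of later decisions.

Chen, Nie and Li \cite{cnl} cast this problem as a contextual multi-armed bandit (MAB) with a logistic model for each customer. Their online learning and selection (OLS) algorithm is a form of Thompson sampling (TS) \cite{thompson}. Their main theorem bounds its Bayesian regret over $T$ events by $O(\sqrt{T}\log T)$ under exact inference. The proof invokes a general theorem of Russo and Van Roy \cite{rvr14}, which rests on least-squares confidence sets and a bound on the sum of their widths. It then verifies a sub-Gaussian condition, imports an estimate of the eluder dimension, and bounds the Kolmogorov dimension by a covering argument.

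A shorter route to Bayesian regret bounds is the information ratio \cite{rvr16}, which reference \cite{bs} applies coordinate by coordinate to subset selection. The work closest to ours is that of Neu, Olkhovskaya, Papini and Schwartz \cite{neu}, who treat logistic contextual bandits with $K$ actions. They compare regret with information gain by a decoupling argument inspired by \cite{zhang}, sum the gains by a Bayesian telescoping identity, and bound the sum through an $\varepsilon$-net. Gouverneur et al.\ \cite{gou23} give a variant for sub-Gaussian rewards, based on the chain rule for mutual information and again on a net. These logistic bounds grow like $\sqrt{K}$, and $N$ customers allow up to $2^N$ actions, so they do not directly yield the theorem of \cite{cnl}. Reference \cite{gou24} replaces the dependence on $K$ by one on an alignment constant, for a single logistic outcome per round. For subset selection with features, see also \cite{wen} on linear models, and \cite{liu,qin} on algorithms other than TS for logistic and general models.

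In this paper, we prove the theorem of \cite{cnl} in full from two short lemmas. As in \cite{zhang,neu}, the regret is first reduced to a prediction error, and this error to a log-likelihood ratio. The simplification lies in what follows. The telescoping identity or chain rule, the net, its cardinality, its approximation error and the choice of its mesh are all replaced by two facts: the likelihood ratio has mean one at each fixed parameter, and its maximum is at most a polynomial in $T$ times its average. The proof has no parameter to tune and never writes down the posterior.

The individual tools are classical. Comparing a likelihood with its average over parameters is the mixture method of online prediction, used for logistic regression in \cite{kakade,foster}. The expected maximum of a likelihood ratio is a Shtarkov sum \cite{shtarkov}, which is combined with Jensen's inequality in \cite{cpz} for fixed designs. The calculus inequality is the Sobolev-type estimate familiar from Gallagher's proof of the large sieve \cite{gallagher}. Our contribution is to assemble them into a direct proof.

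Sections \ref{sec:problem} and \ref{sec:algorithm} recall the model and the algorithm of \cite{cnl}. Section \ref{sec:regret} states the theorem and derives it from the two lemmas, and Section \ref{sec:conclusion} concludes. The lemmas are proved in Appendix \ref{app:lemmas}. Appendix \ref{app:unbounded} contains an extension on which the theorem does not depend.

\section{Problem Formulation}\label{sec:problem}

\subsection{Residential DR Model}

An aggregator serves customers $i\in[N]:=\{1,\dots,N\}$ during DR events $t\in[T]$. At event $t$, customer $i$ offers a load reduction $d_{i,t}>0$ at the price $r_{i,t}$. With a budget $b_t\geq 0$, the aggregator chooses a set $\sS_t$ from
\begin{align*}
\sA_t:=\Big\{\sS\subseteq[N]\ \Big|\ \sum_{i\in\sS}r_{i,t}\leq b_t\Big\}.
\end{align*}
The outcome $z_{i,t}$ equals $1$ if customer $i$ would stay in and $0$ otherwise. The aggregator observes $(z_{i,t})_{i\in\sS_t}$ and obtains the load reduction $\sum_{i\in\sS_t}d_{i,t}z_{i,t}$.

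\subsection{Contextual MAB Modelling}

Customer $i$ has an unknown parameter $\bth_i\in\R^{\hat m}$ and, at event $t$, a known context $\hx_{i,t}\in\R^{\hat m}$ with $\|\hx_{i,t}\|_\infty\leq 1$. The vector $\bTh:=(\bth_i)_{i\in[N]}$ is drawn from a prior $\sP$. Given $\bTh$, the past and the current selection, the outcomes are independent with $z_{i,t}\sim\text{Bern}(p_{i,t})$, where
\begin{align*}
p_{i,t}:=\phi(\hx_{i,t}^\top\bth_i),\qquad \phi(s):=\frac{1}{1+e^{-s}}.
\end{align*}
The expected reward of a set $\sS$ is therefore
\begin{align*}
f_t^{\bTh}(\sS):=\sum_{i\in\sS}d_{i,t}\,\phi(\hx_{i,t}^\top\bth_i).
\end{align*}
As in \cite{cnl}, the data $d_{i,t}$, $r_{i,t}$, $\hx_{i,t}$ and $b_t$ are given.

\section{Algorithm Description}\label{sec:algorithm}

Let $\sH_t$ be the history of selections and observed outcomes before event $t$. The OLS algorithm draws a parameter from the posterior and acts as if the draw were the truth. For computation, \cite{cnl} approximates the posterior variationally, but its theorem concerns the exact version shown as Algorithm \ref{alg:ols}. Ties are broken by a fixed rule. Under a product prior the posterior is also a product, and the draw can be made customer by customer.

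\begin{algorithm}
\caption{OLS Algorithm \cite{cnl} with Exact Inference}\label{alg:ols}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the prior $\sP$.
\FOR{$t=1$ to $T$}
\STATE Draw $\hat{\bTh}_t\sim\sP(\cdot\,|\,\sH_t)$ with fresh randomness.
\STATE Select $\sS_t\in\arg\max_{\sS\in\sA_t}f_t^{\hat{\bTh}_t}(\sS)$.
\STATE Append $\sS_t$ and $(z_{i,t})_{i\in\sS_t}$ to the history.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:regret}

This section states the regret bound with explicit constants and reduces it to two lemmas about a single customer.

\subsection{Main Result}

Let $\sS_t^*$ maximize $f_t^{\bTh}$ over $\sA_t$, with the same tie-breaking rule as the algorithm. The Bayesian regret is
\begin{align*}
\text{BayRegret}(T):=\E\sum_{t=1}^T\big[f_t^{\bTh}(\sS_t^*)-f_t^{\bTh}(\sS_t)\big],
\end{align*}
where the expectation covers $\bTh$, the outcomes and the draws. The two assumptions are those of \cite{cnl}.

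\begin{assumption}\label{ass:exact}
Each draw $\hat{\bTh}_t$ comes from the exact posterior of $\bTh$ given $\sH_t$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
For some $L>0$, the prior is supported on $\{\|\bTh\|_\infty\leq L\}$.
\end{assumption}

Put $\bar d:=\sup_{i,t}d_{i,t}$, $\underline d:=\inf_{i,t}d_{i,t}>0$ and $\bar D:=\sup_t\sum_i d_{i,t}$. Logarithms are natural.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:exact} and \ref{ass:bounded}, for every $T\geq1$,
\begin{align}\label{eq:main}
\textnormal{BayRegret}(T)\leq\sqrt{\tfrac12\bar D\bar d\,N\hat m\,T\log(1+2LT)}.
\end{align}
In particular, for $T\geq3$,
\begin{align}\label{eq:original}
\textnormal{BayRegret}(T)\leq\bar D\hat mN^{\frac32}e^{\hat mL}\,(\bar d/\underline d)\,\sqrt T\log T.
\end{align}
\end{theorem}

Inequality (\ref{eq:original}) is \cite[Theorem 1]{cnl} with implied constant one.

\subsection{Proof of Theorem \ref{thm:main}}

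Write $\E_t:=\E[\,\cdot\,|\,\sH_t]$, and let $\bar p_{i,t}:=\E_t[p_{i,t}]$ be the forecast of $p_{i,t}$. By Assumption \ref{ass:exact}, $\hat{\bTh}_t$ and $\bTh$ are independent and identically distributed given $\sH_t$. This gives the first of the following facts, and the second follows from the first and the model.
\begin{itemize}
\item[(a)] Given $\sH_t$, the set $\sS_t$ is independent of $\bTh$ and has the same law as $\sS_t^*$.
\item[(b)] The outcome $z_{i,t}$ is $\text{Bern}(p_{i,t})$ given $(\sH_t,\sS_t,\bTh)$, and it is $\text{Bern}(\bar p_{i,t})$ given $(\sH_t,\sS_t)$.
\end{itemize}
Let $y_{i,t}$ and $y^*_{i,t}$ be the indicators of $i\in\sS_t$ and $i\in\sS_t^*$. Define the prediction error, counted only when the customer is selected, by
\begin{align*}
v_{i,t}:=\E_t\big[y_{i,t}(p_{i,t}-\bar p_{i,t})^2\big].
\end{align*}
The first lemma, proved in Appendix \ref{pf:one}, charges the regret to this error.

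\begin{lemma}\label{le:regret}
Under Assumption \ref{ass:exact}, for all $i$ and $t$,
\begin{align*}
\E_t\big[(y^*_{i,t}-y_{i,t})\,p_{i,t}\big]\leq\sqrt{v_{i,t}}.
\end{align*}
\end{lemma}

The second lemma, proved in Appendix \ref{pf:two}, shows that the total error grows only logarithmically.

\begin{lemma}\label{le:error}
Under Assumptions \ref{ass:exact} and \ref{ass:bounded}, for all $i$,
\begin{align*}
\E\sum_{t=1}^Tv_{i,t}\leq\frac{\hat m}{2}\log(1+2LT).
\end{align*}
\end{lemma}

By Lemma \ref{le:regret} and the Cauchy--Schwarz inequality,
\begin{align*}
\text{BayRegret}(T)&=\E\sum_{i,t}d_{i,t}\,\E_t\big[(y^*_{i,t}-y_{i,t})\,p_{i,t}\big]\\
&\leq\Big(\E\sum_{i,t}d_{i,t}^2\Big)^{\frac12}\Big(\E\sum_{i,t}v_{i,t}\Big)^{\frac12}.
\end{align*}
Since $\sum_{i,t}d_{i,t}^2\leq\bar D\bar d\,T$, Lemma \ref{le:error} gives (\ref{eq:main}).

For $T\geq3$ we have $\log T\geq1$, so
\begin{align*}
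\log(1+2LT)\leq 2L+\log T\leq e^{2L}\log T.
\end{align*}
As $\bar d\leq\bar D$, the right side of (\ref{eq:main}) is at most $\bar De^L\sqrt{N\hat mT\log T}$, and (\ref{eq:original}) follows. \hfill$\Box$

\medskip
\noindent\textbf{Remark.} The proof does not use the form of $\sA_t$, so network constraints may be added. The prior may correlate the customers. The data of event $t$ may also be functions of $\sH_t$, as a fatigue feature would be; $\bar d$, $\underline d$ and $\bar D$ are then taken over all histories. When the contexts are fixed in advance, Assumption \ref{ass:bounded} can be dropped, and (\ref{eq:main}) holds with $\log(1+T)$ in place of $\log(1+2LT)$. This is shown in Appendix \ref{app:unbounded} and covers exact inference with the Gaussian priors used in \cite{cnl}.

\section{Conclusion}\label{sec:conclusion}

The Bayesian regret bound for the OLS algorithm follows from the Cauchy--Schwarz inequality, Jensen's inequality and one-variable calculus, applied to one likelihood ratio per customer. The same argument removes the factors $e^{\hat mL}$ and $\bar d/\underline d$ and lowers the powers of $N$, $\hat m$ and $\log T$. Like the original theorem, it assumes exact inference. The regret of the variational implementation is not addressed here.

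\appendices

\section{Proof of Lemmas}\label{app:lemmas}

Throughout the appendices we fix a customer and omit the index $i$. The history $\sH_t$ still includes all customers.

\subsection{Proof of Lemma \ref{le:regret}}\label{pf:one}

By (a), $\E_t[y_tp_t]=\E_t[y_t]\,\bar p_t=\E_t[y_t^*]\,\bar p_t$. Hence
\begin{align*}
\E_t[(y_t^*-y_t)p_t]&=\E_t[y_t^*(p_t-\bar p_t)]\\
&\leq\sqrt{\E_t[y_t^*]\ \E_t[(p_t-\bar p_t)^2]}=\sqrt{v_t},
\end{align*}
where the inequality is Cauchy--Schwarz with $(y_t^*)^2=y_t^*$, and the last equality is (a) again. \hfill$\Box$

\subsection{Proof of Lemma \ref{le:error}}\label{pf:two}

Let $\ell_t(q):=z_tq+(1-z_t)(1-q)$ be the probability that $\text{Bern}(q)$ assigns to $z_t$. For $\bvt$ in the cube $\Psi:=[-L,L]^{\hat m}$, define the likelihood ratio
\begin{align}\label{eq:Z}
Z(\bvt):=\prod_{t\in[T]:\,y_t=1}\frac{\ell_t\big(\phi(\hx_t^\top\bvt)\big)}{\ell_t(\bar p_t)}.
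\end{align}
All probabilities here lie in $[\phi(-\hat mL),\phi(\hat mL)]$, so $Z$ and $\log Z$ are bounded.

\emph{1) At a fixed parameter, $Z$ has mean one.} Fix $\bvt$ and put $q:=\phi(\hx_t^\top\bvt)$. If $y_t=0$, event $t$ contributes the factor $1$. If $y_t=1$, then by (b) its factor has conditional mean
\begin{align*}
\bar p_t\,\frac{q}{\bar p_t}+(1-\bar p_t)\,\frac{1-q}{1-\bar p_t}=1
\end{align*}
given $(\sH_t,\sS_t)$. The earlier factors are determined by $\sH_t$, so $\E Z(\bvt)=1$.

\emph{2) The average of $Z$ controls its maximum.} Fix the observations. Differentiating (\ref{eq:Z}) in coordinate $j$ gives
\begin{align*}
|\partial_j\log Z(\bvt)|=\Big|\sum_{t=1}^Ty_t\big(z_t-\phi(\hx_t^\top\bvt)\big)\hat x_{t,j}\Big|\leq T.
\end{align*}
Thus $Z$, viewed as a function $g$ of any one coordinate, satisfies $|g'|\leq Tg$. The minimum of $g$ is at most its average, so on $[-L,L]$
\begin{align*}
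\max g\leq\min g+\int_{-L}^L|g'|\leq(1+2LT)\,\frac1{2L}\int_{-L}^Lg.
\end{align*}
Applying this to each coordinate in turn, starting from the true parameter $\bth\in\Psi$, yields
\begin{align*}
Z(\bth)\leq(1+2LT)^{\hat m}\,\frac1{(2L)^{\hat m}}\int_\Psi Z(\bvt)\,d\bvt.
\end{align*}
By step 1), $\E Z(\bth)\leq(1+2LT)^{\hat m}$.

\emph{3) At the true parameter, $\log Z$ controls the error.} For $p,q\in(0,1)$, the bound $s(1-s)\leq\frac14$ gives Pinsker's inequality
\begin{align*}
p\log\frac pq+(1-p)\log\frac{1-p}{1-q}&=\int_p^q\frac{s-p}{s(1-s)}\,ds\\
&\geq2(p-q)^2.
\end{align*}
By (b), the left side with $(p,q)=(p_t,\bar p_t)$ is the mean of $\log[\ell_t(p_t)/\ell_t(\bar p_t)]$ given $(\sH_t,\sS_t,\bTh)$. Multiply by $y_t$, sum over $t$ and take expectations. With Jensen's inequality and step 2), this gives
\begin{align*}
2\,\E\sum_{t=1}^Tv_t\leq\E\log Z(\bth)&\leq\log\E Z(\bth)\\
&\leq\hat m\log(1+2LT),
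\end{align*}
which proves the lemma. \hfill$\Box$

\section{Unbounded Priors}\label{app:unbounded}

This appendix proves the extension stated in the Remark. Let the prior be arbitrary and the contexts deterministic, and define $Z$ on $\R^{\hat m}$ by (\ref{eq:Z}). Lemma \ref{le:regret} and steps 1) and 3) remain valid. The logarithms in step 3) are integrable, because $\log\ell_t(p_t)$ and $\log\ell_t(\bar p_t)$ are nonpositive with mean at least $-\log2$. It therefore suffices to replace step 2) by
\begin{align}\label{eq:unbounded}
\E Z(\bth)\leq(1+T)^{\hat m}.
\end{align}
When every outcome is observed, such a bound is due to Chardon, Pathak and Zhivotovskiy \cite[Lemma 2.2]{cpz}, who use hyperplane arrangements. Counting regions also works under adaptive selection, as follows.

For $\bm w\in\{0,1\}^T$, put $Z_{\bm w}:=\prod_{t:\,y_t=1}\ell_t(w_t)/\ell_t(\bar p_t)$. Step 1) with $q=w_t$ shows that $\E Z_{\bm w}=1$. Let $u_1,\dots,u_T$ be auxiliary variables with distribution function $\phi$, independent of each other and of everything else. Let $w_t(\bvt)$ be the indicator of $\hx_t^\top\bvt\geq u_t$, and let $W:=\{\bm w(\bvt)\,|\,\bvt\in\R^{\hat m}\}$, a set that depends only on $\bm u$. Since $\ell_t$ is affine and $w_t(\bvt)$ has mean $\phi(\hx_t^\top\bvt)$, every $\bvt$ satisfies
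\begin{align*}
Z(\bvt)=\E_{\bm u}Z_{\bm w(\bvt)}\leq\E_{\bm u}\sum_{\bm w\in W}Z_{\bm w}.
\end{align*}
Hence $\E Z(\bth)\leq\E|W|$.

The remaining count is classical. Let $n(T,k)$ be the largest number of sign patterns (negative or nonnegative) of $T$ affine functions on $\R^k$. Each pattern of the first $T-1$ functions occupies a convex set. It can extend in two ways only if the last function is nonconstant and its zero hyperplane meets that set. So $n(T,k)\leq n(T-1,k)+n(T-1,k-1)$. With $n(0,k)=n(T,0)=1$, induction gives $n(T,k)\leq(1+T)^k$, and (\ref{eq:unbounded}) follows. \hfill$\Box$

\end{document}
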